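\documentclass[pra,10pt,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Approximate reconstructability of quantum secrets\\
from secrecy with a bounded reference system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite-dimensional threshold quantum secret sharing scheme under an
attack on which the recovery map may depend. The optimal reconstruction error
$\delta$ is known to equal the secrecy error, measured by infidelity, when the
$d$-dimensional secret may be entangled with an arbitrary reference system. We
extend this equivalence to a reference of any dimension $k\le d$. If
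$\epsilon_k$ is the corresponding secrecy error, then
$\epsilon_k\le\delta\le\kappa\epsilon_k$ for an explicit $\kappa=O(d/k)$, which
equals one at $k=d$ and is optimal up to a factor $1+O(1/k)$. When $d\to\infty$
and $k/d$ has a positive limit, we determine exactly which limiting pairs
$(\delta,\epsilon_k)$ with $\delta<1$ can occur. The nontrivial boundary of this
region is given by the spectral law of two random projections, and it is attained
by an adversary who measures the secret.
\end{abstract}

\maketitle

\section{Introduction}

The disturbance caused by observing a quantum system underlies much of quantum
cryptography. In quantum secret sharing (QSS) it links the two requirements of
the task. A dealer in a $(t,n)$-threshold scheme splits a quantum state among $n$
players, so that any $t$ of them can rebuild it and smaller groups learn
nothing~\cite{CGL}. A group can rebuild the state precisely when everything
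outside the group is ignorant of it. Approximate schemes~\cite{CGS} call for
quantitative forms of this principle~\cite{KSW,BO}.

Ouyang, Goswami, Romero, Sanders, Hsieh and Tomamichel~\cite{OGR} gave such a form
for an adversary who may act on all the shares. Using the duality of B\'eny and
Oreshkov~\cite{BO}, they showed that the reconstruction infidelity and the secrecy
error both equal $1-e^{-\tilde C}$, where $\tilde C$ is the entanglement-assisted
capacity of R\'enyi order $1/2$ of the adversary's channel. They asked what other
capacities imply for approximate QSS. Picozzi~\cite{Pic} has since proved that
the optimal recovery error in diamond distance equals the optimal infidelity,
which removes a square root from their diamond-distance bound.

These results need secrecy for a secret entangled with a reference system as
large as itself. Less is known when the secret has dimension $d$ and the
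reference has dimension $k<d$. Hayden and Winter~\cite{HW} studied the case $k=1$.
Hayden and Penington~\cite{HP} showed that, for $k\ge2$, secrecy in trace distance
is equivalent, up to square roots, to the recoverability of each $k$-dimensional
subspace by its own decoder. For the whole secret, comparison of norms gives
bounds such as $\delta=O(d\sqrt{\epsilon_1})$, where $\delta$ is the
reconstruction error and $\epsilon_k$ is the secrecy infidelity with a
$k$-dimensional reference. On the side of capacities, Shor~\cite{Shor} treated
communication with a limited rate of entanglement, and Wolff \emph{et
al.}~\cite{Wolff} bounded the ratio of the assisted to the unassisted classical
capacity by $O(d^2/\log d)$.

Here we extend the theorem of Ref.~\cite{OGR} to every $k$. We prove a bound on
$\delta$ that is linear in $\epsilon_k$, reduces to the known identity at $k=d$,
and has the best constant up to a factor $1+O(1/k)$. We also prove a nonlinear
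bound, which gives the exact trade-off at every fixed error $\delta<1$ when $k$
and $d$ grow in proportion. Both rest on inequalities for the trace of the square
root of a random principal submatrix. The extremal spectrum is Wachter's
law~\cite{Wachter}. Haikin, Zamir and Gavish~\cite{HZG} proposed that this law is
extremal for random subsets of frames, and proved bounds of this kind for low
moments.

\section{Main result}

We use the model of Ref.~\cite{OGR}. Hilbert spaces are finite dimensional,
logarithms are natural, and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$. The dealer
encodes a secret of dimension $d\ge2$ with a channel $\mathcal E$. An adversarial
model assigns to each set $A$ of at least $t$ players a channel $\mathcal Z_A$ on
all the shares. The players in $A$ receive the output of
$\mathcal N_A=\tr_{\bar A}\circ\mathcal Z_A\circ\mathcal E$, and the adversary
receives the output of a complementary channel $\hat{\mathcal N}_A$. The
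reconstruction error is
\begin{equation}
\delta=\max_{|A|\ge t}\min_{\mathcal R}
\tfrac12\|\mathcal R\circ\mathcal N_A-\mathcal I\|_\diamond .
\end{equation}
As in Ref.~\cite{OGR}, the recovery channel $\mathcal R$ may depend on $A$ and on
$\mathcal Z_A$.

For a channel $\Phi$ from $\mathbb C^d$ to a system $Y$, and a reference
$R=\mathbb C^k$, put
\begin{equation}
F_k(\Phi)=\max_\sigma\min_\psi
F\bigl((\mathcal I\otimes\Phi)(\psi),\psi_R\otimes\sigma\bigr),
\end{equation}
where $\sigma$ is a state of $Y$ and $\psi$ is a pure state on
$\mathbb C^k\otimes\mathbb C^d$. The matching capacity of order $1/2$ is
\begin{equation}
\tilde C_k(\Phi)=\sup_{\{p_x,\psi_x\}}
\Bigl[-\log\max_\sigma F(\tau,\tau_{XR}\otimes\sigma)\Bigr],
\qquad
\tau=\sum_xp_x|x\rangle\langle x|_X\otimes(\mathcal I\otimes\Phi)(\psi_x),
\end{equation}
with the supremum over finite ensembles of such states. At $k=1$ this is a R\'enyi
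version of the Holevo capacity. The secrecy error and the strength of the
adversary at reference dimension $k$ are
\begin{equation}
\epsilon_k=1-\min_{|A|\ge t}F_k(\hat{\mathcal N}_A),
\qquad
\tilde C_k=\max_{|A|\ge t}\tilde C_k(\hat{\mathcal N}_A).
\end{equation}

We will use the following known identity. If $F_\diamond$ denotes the worst-case
entanglement fidelity, then every channel $\mathcal N$ with input dimension $d$
satisfies
\begin{equation}
\min_{\mathcal R}\tfrac12\|\mathcal R\circ\mathcal N-\mathcal I\|_\diamond
=1-\max_{\mathcal R}F_\diamond(\mathcal R\circ\mathcal N,\mathcal I)
=1-F_d(\hat{\mathcal N}).
\label{eq:known}
\end{equation}
The second equality is B\'eny--Oreshkov duality~\cite{BO,OGR}. The first is
Picozzi's~\cite{Pic}, and we recall a proof in the Supplemental Material. The
recovery that outputs $I/d$ shows that $F_d\ge d^{-2}$. Lemma~2 of
Ref.~\cite{OGR} identifies $-\log F_d$ with the entanglement-assisted capacity of
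order $1/2$.

Two functions enter our bounds. The first is
\begin{equation}
\kappa(d,k)=
\begin{cases}
1, & k=d,\\[2pt]
\dfrac{d-1}{k-1}\Bigl(1+\sqrt{\dfrac{d-k}{d-2}}\Bigr)^2, & 2\le k<d,\\[8pt]
96(d-1), & 1=k<d.
\end{cases}
\end{equation}
For the second, let $\nu,\gamma\in(0,1]$ and
$x_\pm=\bigl(\sqrt{\nu(1-\gamma)}\pm\sqrt{\gamma(1-\nu)}\bigr)^2$. Let $\mu$ be
the measure with an atom of mass $(\nu+\gamma-1)_+$ at $1$ and with density
\begin{equation}
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\qquad\text{on }(x_-,x_+).
\end{equation}
Define
\begin{equation}
\Omega(\nu,\gamma)=\int\sqrt x\,d\mu(x),
\qquad
w(\nu,\gamma)=\log\frac{\nu^2\gamma}{\Omega(\nu,\gamma)^2}.
\end{equation}
For example, $w(1,\gamma)=-\log\gamma$, $w(\nu,1)=0$ and
$w(\frac12,\frac12)=\log(\pi^2/8)$.

The measure $\mu$ is the nonzero part of Wachter's law~\cite{Wachter,Collins}.
Precisely, let $P$ and $\Pi$ be projections on $\mathbb C^d$, with $\Pi$ Haar
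distributed, whose ranks divided by $d$ tend to $\nu$ and $\gamma$. Then the mean
eigenvalue distribution of $P\Pi P$ converges weakly to $\mu$ plus an atom of mass
$1-\min\{\nu,\gamma\}$ at zero. Consequently
\begin{equation}
\int d\mu=\min\{\nu,\gamma\},\qquad
\int x\,d\mu=\nu\gamma,\qquad
\frac1d\,\E\|\Pi P\|_1\to\Omega(\nu,\gamma).
\label{eq:wachter}
\end{equation}
The last formula and the triangle inequality show that $\Omega$ is $1$-Lipschitz
in each argument, so $w$ is continuous.

\begin{theorem}\label{thm:main}
Consider any $(t,n)$ QSS scheme with a $d$-dimensional secret and any adversarial
model, and let $1\le k\le d$.
\begin{itemize}
\item[(i)] The secrecy error is $\epsilon_k=1-\exp(-\tilde C_k)$, and
\begin{equation}
\epsilon_k\le\delta\le\kappa(d,k)\,\epsilon_k .
\end{equation}
\item[(ii)] With $\eta=(1/k-1/d)^{1/4}$,
\begin{equation}
w(k/d,1-\delta)\le\tilde C_k+\min\{\sqrt2\,\eta^2,\;200\,\eta\,\tilde C_k\}.
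\label{eq:curve}
\end{equation}
\end{itemize}
\end{theorem}

At $k=d$, part (i) is the main theorem of Ref.~\cite{OGR} together with Picozzi's
identity. The next theorem shows how little room there is for improvement.

\begin{theorem}\label{thm:opt}
Fix $t\le n<2t$.
\begin{itemize}
\item[(i)] For every $d\ge2$ there are a $(t,n)$ scheme and an attack such that,
for all $1\le k\le d$,
\begin{equation}
\delta=\frac{d^2-1}{kd-1}\Bigl(1+\sqrt{1-k/d}\Bigr)^2\epsilon_k>0 .
\label{eq:unot}
\end{equation}
Hence $\kappa(d,k)$ exceeds the best constant by a factor of at most
$k^2/(k-1)^2$ if $k\ge2$, and at most $24$ if $k=1$.
\item[(ii)] Let $d\to\infty$, with $k\le d$ and $k/d\to\nu\in(0,1]$. A pair
$(\delta_\infty,C_\infty)$ with $0\le\delta_\infty<1$ is the limit of
$(\delta,\tilde C_k)$ along some sequence of $(t,n)$ schemes and attacks if and
only if
\begin{equation}
w(\nu,1-\delta_\infty)\le C_\infty\le-\log(1-\delta_\infty).
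\label{eq:region}
\end{equation}
\end{itemize}
\end{theorem}

For instance, if $k=d/2$ and $\delta\to1/2$, the possible limits of $\epsilon_k$
form the interval $[1-8/\pi^2,\,1/2]$. Theorem~\ref{thm:main} also has the
following consequences, which are proved in the Supplemental Material.

\begin{corollary}\label{cor}
Take any scheme and adversarial model as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For $2\le k\le d$, let $\delta_k$ be the largest reconstruction error
of a restriction of the scheme to a $k$-dimensional subspace of secrets, where the
recovery may depend on the subspace. Then $\delta_k\le\epsilon_k\le16\delta_k$,
and so $\delta\le16\kappa(d,k)\delta_k$.
\item[(ii)] Let a uniform bit select one of two pure secrets, and let the
adversary measure the output of $\hat{\mathcal N}_A$. If the mutual information
between the bit and the outcome is at most $I_0$ for all $|A|\ge t$, all pairs of
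secrets and all measurements, then $\delta\le384(d-1)I_0$.
\end{itemize}
\end{corollary}

\emph{Proof of Theorem~\ref{thm:main}.}
Fix $A$, and let $J=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$
be the Choi matrix of $\Phi=\hat{\mathcal N}_A$. Up to an isometry on the
reference, the pure inputs with a $k$-dimensional reference are the vectors
$(\sqrt\rho\otimes I)\sum_i|i\rangle|i\rangle$, where $\rho$ is a state of rank at
most $k$. As observed in Ref.~\cite{OGR}, the root fidelity between the resulting
output and $\rho\otimes\sigma$ is
\begin{equation}
q(\rho,\sigma)=\bigl\|J^{1/2}(\rho\otimes\sqrt\sigma)\bigr\|_1=\tr\sqrt G,
\qquad
G=(\rho\otimes\sqrt\sigma)J(\rho\otimes\sqrt\sigma).
\label{eq:q}
\end{equation}
This function is convex and homogeneous of degree one in $\rho$, and it is
concave and continuous in $\sigma$. For an ensemble, the root fidelity is
$\sum_xp_xq(\rho_x,\sigma)$, which is affine in the distribution. The minimax
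theorem~\cite{Sion} therefore gives
\begin{equation}
e^{-\tilde C_k(\Phi)/2}=\max_\sigma f_k(\sigma)=\sqrt{F_k(\Phi)},
\qquad
f_k(\sigma):=\min_{\rank\rho\le k}q(\rho,\sigma).
\end{equation}
This proves $\epsilon_k=1-\exp(-\tilde C_k)$. Since $F_k\ge F_d$,
Eq.~\eqref{eq:known} gives $\epsilon_k\le\delta$.

To compare different ranks, fix $\sigma$ and write $f_j=f_j(\sigma)$. If
$\rank\rho\le l$, choose $l$ orthonormal eigenvectors of $\rho$ whose span
contains its support. They turn $G$ into a matrix of $l\times l$ blocks. Write
$G_0$ for its block-diagonal part, and $G_T$ for the principal submatrix on a set
$T$ of blocks. If $P_T$ projects onto the eigenvectors in $T$, then
$\tr\sqrt{G_T}=q(P_T\rho,\sigma)$, which lies between $f_{|T|}\tr P_T\rho$ and
$\tr P_T\rho$. Averaging uniformly over sets of size $j$ yields
\begin{equation}
f_j\le g_j\le1,\qquad g_j:=\frac lj\,\E_{|T|=j}\tr\sqrt{G_T}.
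\label{eq:g}
\end{equation}
Note that $g_1=\tr\sqrt{G_0}$ and $g_l=q(\rho,\sigma)$. We need two lemmas.

\begin{lemma}\label{lem:growth}
For every $\sigma$ and $1\le k\le l\le d$,
\begin{equation}
1-f_l\le\kappa(l,k)(1-f_k),\qquad f_l\ge\sqrt{k/l}\,f_k .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:free}
Let $\nu,\gamma\in(0,1)$, and let $G\ge0$ be a block matrix with
$\tr\sqrt{G_0}\le1$ and $\tr\sqrt G\le\sqrt\gamma$. If $T$ contains each block
independently with probability $\nu$, then
\begin{equation}
\E\tr\sqrt{G_T}\le\Omega(\nu,\gamma)/\sqrt\gamma .
\end{equation}
\end{lemma}

Both proofs pass from square roots to determinants through
\begin{equation}
\tr\sqrt G=\int_0^\infty\log\det(I+G/s)\,m(ds),
\qquad m(ds)=\frac{ds}{2\pi\sqrt s}.
\label{eq:root}
\end{equation}
Lemma~\ref{lem:growth} is proved in the Supplemental Material. We prove
Lemma~\ref{lem:free} now, in four steps.

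The first step reduces to blocks of size one. Choose bases that diagonalise the
diagonal blocks, and discard the rows and columns with $G_{ii}=0$, which vanish.
Put $\omega_i=\sqrt{G_{ii}}$, so that $\sum_i\omega_i\le1$. The gain in
$\log\det(I+G_T/s)$ from adding an index to $T$ is the logarithm of a Schur
complement, and it does not increase when $T$ grows. Fix the selection outside one
block, order the indices in that block, and select them independently with
probability $\nu$. Each selected index gains at least what it would gain if all
its predecessors were present. The expected total gain is therefore at least $\nu$
times the gain of the whole block. (This is the sampling lemma for submodular
functions of Ref.~\cite{FMV}.) Treating the blocks in turn and using
Eq.~\eqref{eq:root}, we see that it suffices to prove the lemma when every
individual index is selected independently.

The second step is a variational bound. Let $D(\nu\|a)$ be the binary relative
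entropy. Take any $a_i\in(0,1)$, and let $\E'$ refer to selecting each index $i$
independently with probability $a_i$. Jensen's inequality gives
$\E\log Z\le\sum_iD(\nu\|a_i)+\log\E'Z$ for every positive function $Z$ of $T$.
The determinant $\det(I+G_T/s)$ is affine in the indicator of each index, so, as
in Ref.~\cite{GKT},
\begin{equation}
\E'\det(I+G_T/s)=\det(I+H),\qquad H=s^{-1}G^{1/2}\diag(a_i)G^{1/2}.
\end{equation}
For every $Q>0$, the bound $\log x\le x-1$ applied to $Q^{1/2}(I+H)Q^{1/2}$ gives
$\log\det(I+H)\le\tr(Q-I-\log Q)+\tr QH$. Write
$G=\sum_j\beta_j^2|e_j\rangle\langle e_j|$ with $\beta_j>0$ and $e_j$
orthonormal. Let $Q$ have eigenvalue $r_j>0$ on $e_j$ and eigenvalue one on the
kernel of $G$. We obtain
\begin{equation}
\E\log\det(I+G_T/s)\le\sum_iD(\nu\|a_i)+\sum_j(r_j-1-\log r_j)
+\frac1s\sum_{i,j}c_{ij}a_ir_j ,
\label{eq:var}
\end{equation}
where the numbers $c_{ij}=\beta_j^2|\langle i|e_j\rangle|^2$ satisfy
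\begin{equation}
\sum_jc_{ij}=\omega_i^2,\qquad\sum_ic_{ij}=\beta_j^2 .
\label{eq:marg}
\end{equation}

The third step finds the parameters suited to a random projection. For $s>0$ put
\begin{equation}
a(s)=\frac{\sqrt{(s+x_-)(s+x_+)}-s+\nu-\gamma}{2(1-\gamma)},
\qquad r(s)=\frac s{s+a(s)} .
\end{equation}
Then $a=a(s)$ is the root in $(0,\nu)$ of
\begin{equation}
(\nu-a)(s+a)=\gamma a(1-a),
\label{eq:quad}
\end{equation}
and $a(s)\to\nu$ as $s\to\infty$. The measure $x(1-x)\,d\mu$ has a semicircular
density, whose Stieltjes transform is
\begin{equation}
\int\frac{x(1-x)}{s+x}\,d\mu
=\frac12\Bigl(s+\frac{x_-+x_+}2-\sqrt{(s+x_-)(s+x_+)}\Bigr)
=(1-\gamma)(\nu-a).
\label{eq:semi}
\end{equation}
Adding $\int x\,d\mu=\nu\gamma$, dividing by $1+s$ and using Eq.~\eqref{eq:quad}
gives
\begin{equation}
\int\frac x{s+x}\,d\mu=\frac{\nu-(1-\gamma)a}{1+s}=\frac{\gamma a}{s+a}
=\gamma(1-r).
\label{eq:stj}
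\end{equation}
We draw two conclusions. Since $\mu$ has mass $\min\{\nu,\gamma\}$,
Eqs.~\eqref{eq:semi} and~\eqref{eq:stj} can be written as
\begin{equation}
(1-\gamma)a(s)=(\nu-\gamma)_++\int\frac{s(1-x)}{s+x}\,d\mu,
\qquad
\gamma r(s)=(\gamma-\nu)_++\int\frac s{s+x}\,d\mu .
\end{equation}
Thus $a(s)=\int\frac s{s+x}\,d\alpha(x)$ and
$r(s)=\int\frac s{s+x}\,d\alpha'(x)$ for positive measures $\alpha,\alpha'$ on
$[0,1]$, at most one of which has an atom at zero. Moreover,
\begin{equation}
\int\log(1+x/s)\,d\mu=D(\nu\|a)+\gamma\log(1+a/s)
=D(\nu\|a)+\gamma(r-1-\log r)+\frac{\gamma ar}s .
\label{eq:shannon}
\end{equation}
To check the first equality, note that both sides vanish as $s\to\infty$. The
middle expression is stationary in $a$ by Eq.~\eqref{eq:quad}, so the derivatives
in $s$ agree by Eq.~\eqref{eq:stj}. The second equality follows from the
definition of $r$. Formulas of this type are known from the Gaussian erasure
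channel~\cite{TVCS}.

The fourth step rescales these parameters separately for each diagonal entry and
each eigenvalue. Define the nonnegative quantities
\begin{equation}
L_1=\int D(\nu\|a)\,dm,\qquad
L_2=\int(r-1-\log r)\,dm,\qquad
K(y,z)=\int a(sy^2)\,r(sz^2)\,\frac{m(ds)}s .
\end{equation}
Integrating Eq.~\eqref{eq:shannon} gives $L_1+\gamma L_2+\gamma K(1,1)=\Omega$.
In Eq.~\eqref{eq:var} take $a_i=a(s\gamma/\omega_i^2)$ and $r_j=r(s/\beta_j^2)$,
and integrate against $m$. The result is
\begin{equation}
\E\tr\sqrt{G_T}\le\frac{L_1}{\sqrt\gamma}\sum_i\omega_i+L_2\sum_j\beta_j
+\sum_{i,j}c_{ij}K\Bigl(\frac{\sqrt\gamma}{\omega_i},\frac1{\beta_j}\Bigr).
\label{eq:three}
\end{equation}
For $u,v\ge0$, not both zero, one has
$\int s(s+u^2)^{-1}(s+v^2)^{-1}m(ds)=1/(2(u+v))$. The representations of $a$ and
$r$, followed by the Cauchy--Schwarz inequality, now give
\begin{equation}
K(y,z)=\iint\frac{d\alpha(x)\,d\alpha'(x')}{2(\sqrt x/y+\sqrt{x'}/z)}
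\le\iint\frac{y\sqrt x+z\sqrt{x'}}{2(\sqrt x+\sqrt{x'})^2}\,
d\alpha(x)\,d\alpha'(x')
=:K_1y+K_2z ,
\end{equation}
where $K_1,K_2\ge0$ and $K_1+K_2=K(1,1)$. By Eq.~\eqref{eq:marg}, the last sum in
Eq.~\eqref{eq:three} is at most
$K_1\sqrt\gamma\sum_i\omega_i+K_2\sum_j\beta_j$. Since $\sum_i\omega_i\le1$ and
$\sum_j\beta_j\le\sqrt\gamma$, the right side of Eq.~\eqref{eq:three} is at most
$(L_1+\gamma L_2+\gamma K(1,1))/\sqrt\gamma=\Omega/\sqrt\gamma$. This proves
Lemma~\ref{lem:free}.

We return to the theorem and choose $\sigma$ with $f_k^2=F_k(\Phi)$. By
Lemma~\ref{lem:growth} and $f_d\le f_k$,
\begin{equation}
1-F_d(\Phi)\le(1+f_d)(1-f_d)\le\kappa(d,k)(1-f_k^2).
\end{equation}
Maximising over $A$ and using Eq.~\eqref{eq:known} completes part (i).

For part (ii), take $A$ with $F_d(\Phi)=1-\delta=:\gamma$, and put $\nu=k/d$. It
suffices to prove Eq.~\eqref{eq:curve} with $\tilde C_k(\Phi)=-2\log f_k$ in place
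of $\tilde C_k$. The cases $\nu=1$ and $\gamma=1$ are immediate, so assume
$\nu,\gamma<1$. Choose $\rho$ with $q(\rho,\sigma)=f_d\le\sqrt\gamma$, and apply
Lemma~\ref{lem:free} to the corresponding $G$, with $l=d$ blocks. Conditioning on
$|T|$ and using Eq.~\eqref{eq:g}, we find
\begin{equation}
W:=e^{-w(\nu,\gamma)/2}\ge\frac1\nu\,\E\tr\sqrt{G_T}
=\sum_{j=1}^d\frac jk\Pr[|T|=j]\,g_j\ge\E f_N ,
\label{eq:W}
\end{equation}
where $N-1$ is binomial with parameters $d-1$ and $\nu$. Let $\xi=(N-k)_+/k$.
Because
\begin{equation}
\E(N-k)^2=(d-1)\nu(1-\nu)+(1-\nu)^2\le2k(1-\nu),
\end{equation}
we have $\E\xi\le\sqrt2\,\eta^2$. If $N\le k$ then $f_N\ge f_k$. Together with
Lemma~\ref{lem:growth}, this gives $f_N\ge f_k(1+\xi)^{-1/2}$ for all $N$. By
Jensen's inequality,
\begin{equation}
f_k/W\le\sqrt{1+\sqrt2\,\eta^2}\le1+\eta .
\label{eq:add}
\end{equation}
The first inequality here proves $w\le\tilde C_k(\Phi)+\sqrt2\,\eta^2$.

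For the other bound, consider $N>k$. If $k\ge2$, then
$\kappa(N,k)\le(\sqrt{1+2\xi}+2\sqrt\xi)^2\le1+4\sqrt\xi+12\xi$, and
$\E(4\sqrt\xi+12\xi)\le22\eta$. If $k=1$, then $\kappa(N,1)=96\xi$ and
$\E\xi=\eta^4$. In either case Lemma~\ref{lem:growth} and Eq.~\eqref{eq:W} give
$f_k-W\le96\eta(1-f_k)$. With Eq.~\eqref{eq:add} and $\eta\le1$, this yields
\begin{equation}
\log\frac{f_k}W\le\frac{f_k}W-1
=(1-f_k)\Bigl(\frac{f_k}W-1\Bigr)+\frac{f_k}W(f_k-W)
\le193\,\eta\,(1-f_k).
\end{equation}
Finally, $2(1-f_k)\le\tilde C_k(\Phi)$, so $w\le(1+200\eta)\tilde C_k(\Phi)$.
This completes the proof of Theorem~\ref{thm:main}. $\square$

\medskip
\emph{Proof of Theorem~\ref{thm:opt}.}
Any channel $\Phi$ can serve as the adversary's channel. Let $\mathcal M$ be
complementary to $\Phi$, and embed its input and output in a common space. Since
$t\le n<2t$, there is a perfect $(t,n)$ scheme for that space~\cite{CGL}. Let the
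dealer use it for the $d$-dimensional secret, and let the adversary decode, apply
$\mathcal M$ and encode again. Each $\mathcal N_A$ is then $\mathcal M$ followed
by a reversible channel. Up to an isometry, $\hat{\mathcal N}_A$ is $\Phi$
tensored with a fixed state, so $F_k(\hat{\mathcal N}_A)=F_k(\Phi)$ for all $k$.

For part (i), take the universal NOT channel~\cite{BHW}. Its Choi matrix is
$J=\frac d{d^2-1}(I-\phi)$, with $\phi$ the maximally entangled state. The
function $f_k(\sigma)$ is concave and unitarily invariant, so $\sigma=I/d$ is
optimal. The function $q(\rho,I/d)$ is convex and unitarily invariant, so its
minimum over states of rank at most $k$ occurs at $P/k$, with $P$ a projection of
rank $k$. The compression of $I-\phi$ by $P\otimes I$ has $kd-1$ eigenvalues equal
to $1$ and one equal to $1-k/d$. Hence
\begin{equation}
\sqrt{F_k}=\frac{kd-1+\sqrt{1-k/d}}{k\sqrt{d^2-1}} .
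\end{equation}
This gives $\delta=d^{-2}$ and, on rearranging, Eq.~\eqref{eq:unot}. The
coefficient there is at least $(d/k)(1+\sqrt{1-k/d})^2$. For $2\le k<d$, the
ratio of $\kappa(d,k)$ to this number is at most
$\frac k{k-1}\frac{d-1}{d-2}\le\frac{k^2}{(k-1)^2}$. For $k=1$, the number is at
least $4(d-1)$.

In part (ii), necessity follows from Theorem~\ref{thm:main} and the continuity of
$w$, since $\eta\to0$. For sufficiency put $\gamma=1-\delta_\infty$. Let $\Pi$ be
a Haar-random projection of rank $b=\lceil\gamma d\rceil$ on $\mathbb C^d$, and fix
a finite $(1/d)$-net of the states in trace norm. By Carath\'eodory's theorem,
some finite ensemble $\{p_x,\Pi_x\}$ of rank-$b$ projections reproduces the Haar
averages of $\Pi$ and of $\|\Pi\rho\|_1$ for all $\rho$ in the net. Then
\begin{equation}
J=\frac db\sum_xp_x\Pi_x\otimes|x\rangle\langle x|
\end{equation}
is the Choi matrix of a measurement $\Phi$. Dephasing the outcome register cannot
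decrease fidelity, so we may take $\sigma$ diagonal, in which case
\begin{equation}
q(\rho,\sigma)=\sqrt{d/b}\,\sum_x\sqrt{p_x\sigma_x}\,\|\Pi_x\rho\|_1 .
\end{equation}
Let $P_j$ be a projection of rank $j$, and put
$v_j=\sqrt{d/b}\;\E\|\Pi P_j\|_1/j$. Averaging $q$ over Haar rotations of $P_j/j$
shows that $\sqrt{F_j}\le v_j$. Conversely, $\E\|\Pi\rho\|_1$ is convex and
unitarily invariant in $\rho$, so among states of rank at most $j$ it is smallest
at $P_j/j$. The choice $\sigma_x=p_x$ therefore gives
$\sqrt{F_j}\ge v_j-2/\sqrt{bd}$. Now $v_d=\sqrt{b/d}$, and
$v_k\to e^{-w(\nu,\gamma)/2}$ by Eq.~\eqref{eq:wachter}. Thus
$\delta\to\delta_\infty$ and $\tilde C_k\to w(\nu,\gamma)$.

Every other value in Eq.~\eqref{eq:region} equals $w(\nu',\gamma)$ for some
$\nu'\in[\nu,1]$, by continuity. Choose $d'\in[k,d]$ with $k/d'\to\nu'$ and build
the same measurement on $\mathbb C^{d'}$. Precede it by a channel from
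$\mathbb C^d$ to $\mathbb C^{d'}$ that acts as the identity on the subspace
$\mathbb C^{d'}$. This does not increase any $F_j$, because all the old inputs
remain available. It does not decrease any $F_j$, by joint concavity of the root
fidelity. The limit is now $(\delta_\infty,w(\nu',\gamma))$. $\square$

\section{Conclusion, discussion, and open questions}

Secrecy with a $k$-dimensional reference determines the reconstruction error of a
$d$-dimensional secret to within a factor of order $d/k$, and that order cannot
be improved. When $k$ and $d$ grow in proportion, Eq.~\eqref{eq:region} replaces
the identity $\tilde C=-\log(1-\delta)$ by the exact range of possible strengths.
This addresses the question of Ref.~\cite{OGR} about other capacities. The
capacities $\tilde C_k$ all control reconstruction, and by Corollary~\ref{cor} so
does the information that one measurement reveals about one classical bit. The
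quantum capacity of the adversary's channel behaves differently. It vanishes for
the measurements used in Theorem~\ref{thm:opt}(ii), although they produce every
limiting error below one.

We have not found the exact trade-off for fixed $k$. For $k=1$ the best linear
constant lies between $4(d-1)$ and $96(d-1)$, and we do not know the optimal size
of the correction in Eq.~\eqref{eq:curve}. It would also be useful to have sharp
bounds of this kind when one recovery map must work for a whole family of attacks.
Universal recovery for error-set models is studied in Ref.~\cite{EAB}.

\appendix
\section{Supplemental Material}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\rho$ attain $f_l$, and let $G$ be its block matrix. We have
$\tr\sqrt{G_T}=\tr\sqrt{G^{1/2}(P_T\otimes I)G^{1/2}}$, and $P_T$ has mean
$(k/l)I$ over sets of size $k$. Concavity gives $g_k\le\sqrt{l/k}\,g_l$, and the
second claim follows from Eq.~\eqref{eq:g}.

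For the first claim we may assume $k<l$. We begin with an estimate along a line
segment, adapted from an argument for relative entropy in Refs.~\cite{GR,Wolff}.
Let $B,G>0$, and put
\begin{equation}
\Delta=G-B,\qquad X_s=(s+B)^{-1/2}\Delta(s+B)^{-1/2}.
\end{equation}
Then $I+X_s>0$. Suppose that $\tr X_s=0$ for all $s$. By Eq.~\eqref{eq:root}, the
function
\begin{equation}
h(\theta)=\tr\sqrt B-\tr\sqrt{B+\theta\Delta}
=-\int\log\det(I+\theta X_s)\,m(ds)
\end{equation}
on $[0,1]$ satisfies $h(0)=h'(0)=0$ and
$h''(\theta)=\int\tr[X_s^2(I+\theta X_s)^{-2}]\,m(ds)$. Rescaling $s$ by
$1-\theta$ gives
\begin{equation}
v(\theta):=(1-\theta)^{3/2}h''(\theta)
=\int\tr\Bigl[\Bigl(\bigl(s+B+\tfrac\theta{1-\theta}G\bigr)^{-1}\Delta\Bigr)^2
\Bigr]m(ds).
\end{equation}
The function $v$ is nonincreasing, because $\tr(M\Delta M\Delta)$ is monotone in
$M\ge0$. Give $\theta$ the probability density $\frac12(1-\theta)^{-1/2}$ on
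$(0,1)$, with mean denoted by $\langle\cdot\rangle$. Taylor's formula reads
$h(1)=2\langle v\rangle$. For $\lambda\in[0,1)$, the function
$\varphi(\theta)=\bigl(\frac{1-\theta}{1-\lambda\theta}\bigr)^{3/2}$ is
nonincreasing and has mean $(1+\sqrt{1-\lambda})^{-2}$. Using
$v(\lambda\theta)\ge v(\theta)$ and Chebyshev's integral inequality, we get
\begin{equation}
\int_0^1(1-\theta)h''(\lambda\theta)\,d\theta
\ge2\langle\varphi v\rangle
\ge\frac{h(1)}{(1+\sqrt{1-\lambda})^2}.
\label{eq:segment}
\end{equation}

\emph{The case $k\ge2$.} Put $\lambda_1=\frac{k-1}{l-1}$ and
$\lambda_2=\frac{k-2}{l-2}$, so that $0\le\lambda_2\le\lambda_1<1$. Let $T$ be a
uniform set of $k$ blocks. Let $X$ be Hermitian with zero diagonal blocks and
$I+X>0$, and let $\theta\in[0,1]$. Completing the square gives, for every
Hermitian $Z$,
\begin{equation}
\tr[X_T^2(I+\theta X_T)^{-1}]\ge2\tr X_TZ-\tr Z^2-\theta\tr X_TZ^2 .
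\label{eq:square}
\end{equation}
Split $Y=X(I+\theta\lambda_2X)^{-1}$ into its block-diagonal part $Y_0$ and the
remainder $Y_1$, and choose $Z=(Y_1+\lambda_2Y_0)_T$. The probability that $T$
contains one, two or three specified blocks is $k/l$ times $1$, $\lambda_1$ or
$\lambda_1\lambda_2$, respectively. Every term of $\tr XY_1^2$ involves three
distinct blocks, every term of $\tr XY_0Y_1$ or $\tr XY_1Y_0$ involves two, and
$\tr XY_0=\tr XY_0^2=0$. Therefore
\begin{align}
\tfrac lk\,\E\tr X_TZ&=\lambda_1\tr XY,\notag\\
\tfrac lk\,\E\tr Z^2&=\lambda_1\tr Y_1^2+\lambda_2^2\tr Y_0^2
\le\lambda_1\tr Y^2,\\
\tfrac lk\,\E\tr X_TZ^2&=\lambda_1\lambda_2\tr XY^2 .\notag
\end{align}
Substituting into Eq.~\eqref{eq:square} gives
\begin{equation}
\tfrac lk\,\E\tr[X_T^2(I+\theta X_T)^{-1}]
\ge\lambda_1\tr[X^2(I+\theta\lambda_2X)^{-1}].
\end{equation}
Multiply by $\theta$ and integrate over $[0,1]$. Since $\tr X_T=0$ and, for
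$y>-1$,
\begin{equation}
\int_0^1\frac{\theta\,d\theta}{1+\theta y}
=\int_0^1\frac{(1-\theta)\,d\theta}{(1+\theta y)^2}
=\frac{y-\log(1+y)}{y^2}
\end{equation}
(with value $1/2$ at $y=0$), we obtain
\begin{equation}
-\tfrac lk\,\E\log\det(I+X_T)
\ge\lambda_1\int_0^1(1-\theta)\tr[X^2(I+\theta\lambda_2X)^{-2}]\,d\theta .
\end{equation}
Assume for now that $G>0$. Take $B=G_0$ and $X=X_s$, and integrate against $m$.
The left side becomes $g_1-g_k$, while $h(1)=g_1-g_l$. By
Eq.~\eqref{eq:segment},
\begin{equation}
g_1-g_k\ge\lambda_1\int_0^1(1-\theta)h''(\lambda_2\theta)\,d\theta
\ge\frac{g_1-g_l}{\kappa(l,k)} .
\end{equation}
The outer inequality extends to $G\ge0$ by continuity. As $g_1\le1$ and
$\kappa\ge1$, it implies
$1-f_l=1-g_l\le\kappa(l,k)(1-g_k)\le\kappa(l,k)(1-f_k)$.

\emph{The case $k=1$.} Since $\kappa(l,2)\le4(l-1)$, it suffices to prove
$1-f_2\le24(1-f_1)$. Let $\rho$ attain $f_2$, and let $P$ be a rank-two
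projection with $\rho\le P$. Convexity and $q(P-\rho,\sigma)\le1$ give
\begin{equation}
1-f_2\le2\bigl(1-q(P/2,\sigma)\bigr).
\label{eq:half}
\end{equation}
Expand the matrix in Eq.~\eqref{eq:q} for the state $P/2$ as
$G=I\otimes B_0+\sum_{j=1}^3S_j\otimes B_j$, with Pauli matrices $S_j$.
Compressing to the eigenvectors of $S_j$ shows that
$\tr\sqrt{B_0\pm B_j}\ge f_1/2$. Also
$B_0=\frac14\sqrt\sigma\,\Phi(P^{\mathsf T}/2)\sqrt\sigma$, so
$g:=2\tr\sqrt{B_0}$ is a root fidelity and is at most one.

If $G>0$, apply Eq.~\eqref{eq:segment} with $B=I\otimes B_0$ and $\lambda=0$.
Put $X_{s,j}=(s+B_0)^{-1/2}B_j(s+B_0)^{-1/2}$, which has norm less than one. Then
\begin{align}
g-\tr\sqrt G\le2h''(0)&=4\sum_j\int\tr X_{s,j}^2\,m(ds)
\le-4\sum_j\int\log\det(I-X_{s,j}^2)\,m(ds)\notag\\
&=4\sum_j\Bigl(g-\tr\sqrt{B_0+B_j}-\tr\sqrt{B_0-B_j}\Bigr).
\end{align}
Again the outer inequality extends to $G\ge0$. Hence
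$g-q(P/2,\sigma)\le12(g-f_1)$, and $g\le1$ gives
$1-q(P/2,\sigma)\le12(1-f_1)$. Equation~\eqref{eq:half} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $A$ and put $\Phi=\hat{\mathcal N}_A$.

(i) The restriction $\Phi|_L$ to a $k$-dimensional subspace $L$ is complementary
to $\mathcal N_A|_L$. By Eq.~\eqref{eq:known}, the optimal error on $L$ is
$1-F_k(\Phi|_L)\le1-F_k(\Phi)$. Thus $\delta_k\le\epsilon_k$. For the converse we
compare overlapping subspaces, as in Ref.~\cite{HP}, using the metric
$\sqrt{1-F}$. Let $\sigma_L$ attain $F_k(\Phi|_L)$, and fix a pure secret
$\psi_0$. Given $L$, choose a pure state $\psi_1$ in $L$ and a $k$-dimensional
subspace $L'$ containing $\psi_0$ and $\psi_1$. Consecutive states in the list
$\sigma_L,\Phi(\psi_1),\sigma_{L'},\Phi(\psi_0)$ are within $\sqrt{\delta_k}$ of
each other. Every pure state $\psi$ on $\mathbb C^k\otimes\mathbb C^d$ is
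supported on $\mathbb C^k\otimes L$ for some $L$. Its output is therefore within
$4\sqrt{\delta_k}$ of $\psi_R\otimes\Phi(\psi_0)$, which gives
$\epsilon_k\le16\delta_k$.

(ii) Fix a pure secret $\psi_0$. By the definition of $F_1$, some pure secret
$\psi_1$ has $F(\Phi(\psi_1),\Phi(\psi_0))\le F_1(\Phi)$. Some measurement turns
these two outputs into distributions $p,p'$ with the same fidelity~\cite{FC}.
Pinsker's inequality for the posterior of the bit gives
\begin{equation}
I_0\ge\frac14\sum_y\frac{(p_y-p_y')^2}{p_y+p_y'}
\ge\frac14\sum_y\Bigl(\sqrt{p_y}-\sqrt{p'_y}\Bigr)^2
\ge\frac{1-\sqrt{F_1(\Phi)}}2\ge\frac{1-F_1(\Phi)}4 .
\end{equation}
Thus $\epsilon_1\le4I_0$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\begin{proof}[Proof of the first equality in Eq.~\eqref{eq:known}]
This result is due to Picozzi~\cite{Pic}. We follow his argument, with a filter
in place of his final unitary. Testing the projection onto the input state shows
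that the diamond distance is at least the infidelity.

For the converse, let $\mathcal R$ attain the largest fidelity $f>0$, and let
$M_j$ be Kraus operators of $\mathcal R\circ\mathcal N$. As $\rho$ ranges over
states, the vectors $(\tr\rho M_j)_j$ form a compact convex set at distance
$\sqrt f$ from the origin. After a unitary change of Kraus operators, its nearest
point is $(\sqrt f,0,\dots,0)$. Then $\operatorname{Re}\tr\rho M_1\ge\sqrt f$ for
every $\rho$, so $M_1$ is invertible and $\sqrt fM_1^{-1}$ is a contraction.
Follow $\mathcal R$ by a channel that has this contraction as a Kraus operator.
The composite with $\mathcal N$ has the Kraus operator $\sqrt f\,I$, so it equals
$f\mathcal I+(1-f)\mathcal M$ for some channel $\mathcal M$. Its diamond distance
from $\mathcal I$ is at most $1-f$.
\end{proof}

\end{document}
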